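\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\MC}{\mathrm{MCerr}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\gall}{g_{\mathrm{all}}}
\newcommand{\gup}{g_{\ge}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{The Rate Region of Online Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax error of online multicalibration is $\widetilde\Theta(T^{2/3})$. For marginal calibration it is $T^{\gamma+o(1)}$, where $0.58<\gamma<0.61$. We show that no forecaster attains both rates, and we find the exact tradeoff. For every $\alpha\in[\gamma,2/3]$, the best multicalibration error compatible with marginal error $\widetilde O(T^{\alpha})$ is $\widetilde\Theta(T^{1-\alpha/2})$. The lower bound holds on an oblivious instance, either with two binary groups or with $O(\log^3T)$ prediction-independent groups.

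More generally, for any fixed number of binary groups we determine all vectors of error exponents that can be guaranteed at once. They form an explicit polytope. Lowering the exponent of prediction-independent groups from $2/3$ to $2/3-\delta$ raises that of the prediction-dependent groups by $\delta/2$. Doing the same for one prediction-dependent group raises every other exponent by $\delta/(2-3\gamma)$. At the optimal rate for that group, even marginal calibration error must be $T^{1-o(1)}$.
\end{abstract}

\section{Introduction}

\paragraph{Online calibration}
A forecaster predicts $p^t\in[0,1]$ and then observes $y^t\in[0,1]$, for $t=1,\dots,T$. Its marginal calibration error is
\[
\Cal_T=\sum_v\Big|\sum_{t:p^t=v}(y^t-v)\Big|.
\]
The classical guarantee against an adversary is $O(T^{2/3})$ \cite{FV,Hart}. Qiao and Valiant \cite{QV} used a sign preservation game to rule out $O(\sqrt T)$, and Dagan et al.\ \cite{Dagan} used a variant of that game to improve on the exponent $2/3$. After further progress \cite{Zhang,DF,Chen}, Noarov \cite{Noarov} and Zou \cite{Zou} showed that the game determines the minimax exponent $\gamma$ exactly. Noarov proves that $0.58008<\gamma<0.60791$.

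\paragraph{Online multicalibration}
Multicalibration \cite{HKRR} weights the residuals by group functions $g(x,v)$ of a context and the prediction. Each group has its own error $\Err_T(g)$, and $\MC_T(G)$ is the largest error in a family $G$. Error $\widetilde O(T^{2/3})$ is attainable for polynomially many groups \cite{NRRX}. Collina, Lu, Noarov and Roth \cite{CLNR} proved this optimal, both for three prediction-dependent groups and for $O(\log^3T)$ prediction-independent ones.

\paragraph{What does it cost to favor a group?}
A lower bound on a maximum says that some group is stuck at $T^{2/3}$. It leaves open whether a group that we particularly care about can do better. The obvious candidate is the whole population: one would like marginal error $T^\gamma$ together with error $T^{2/3}$ on everything else.

The proof in \cite{CLNR} invites this question, because it treats the population differently from the other groups. The other groups are used only to bound the distance $A=\sum_t|p^t-\mu^t|$ from the true means $\mu^t$. The conclusion then comes from an inequality of the form $\Cal_T\gtrsim T/\sqrt A-A$, up to logarithms. That inequality is empty once $A$ exceeds $T^{2/3}$, so it does not exclude the best of both rates. We therefore ask:
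\begin{center}
\emph{Can one forecaster be optimal for both calibration and multicalibration?\\
Which rates can be promised to different groups at the same time?}
\end{center}

Analogous frontiers are known for regret to different experts or arms \cite{Koolen,Lattimore}. Within calibration, the closest work trades calibration against excess proper loss \cite{OKS,HTY}. Instance-adaptive multicalibration \cite{HMRZ} improves the maximum error on easy sequences, whereas we compare different groups in the worst case.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\hline
\textbf{Favored binary groups} & \textbf{Their error} & \textbf{Best error for the rest} & \textbf{Source}\\
\hline
None & -- & $\widetilde\Theta(T^{2/3})$ & \cite{NRRX,CLNR}\\
$O(1)$ prediction-independent & $\widetilde O(T^{2/3-\delta})$ & $\widetilde\Theta(T^{2/3+\delta/2})$ & Thms.~\ref{thm:lb1}, \ref{thm:ub}(a)\\
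One prediction-dependent & $\widetilde O(T^{2/3-\delta})$ & $T^{2/3+\delta/(2-3\gamma)+o(1)}$ & Thms.~\ref{thm:ub}(b), \ref{thm:lb2}\\
One prediction-dependent and any other & $\widetilde O(T^{2/3-\delta})$ & infeasible & Thm.~\ref{thm:lb1}\\
\hline
\end{tabular}
\caption{\textbf{The worst-case cost of favoring groups}, for $0<\delta\le 2/3-\gamma$. The remaining groups may be any polynomial-size family. Marginal calibration is a special case of the second row.}
\end{table}

\subsection{Our Results}

Fix $k\ge1$ and a set $D\subseteq\{1,\dots,k\}$ of indices whose groups may depend on the prediction. Call $\beta\in[0,1]^k$ \emph{achievable} if, for all binary groups $g_1,\dots,g_k$ of these types, one forecaster guarantees $\E[\Err_T(g_i)]\le T^{\beta_i+o(1)}$ for every $i$ (Definition~\ref{def:ach}). Let
\[
\psi(\alpha):=\max\Big\{1-\frac\alpha2,\ \ \gamma+(2-3\gamma)(1-\alpha)\Big\}.
\]
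The first term is the larger for $\alpha\le 2/3$ and the second for $\alpha\ge2/3$.

\begin{theorem}[The rate region]\label{thm:region}
A vector $\beta\in[0,1]^k$ is achievable if and only if
\[
\beta_i\ge\gamma\quad\text{for all }i,\qquad\text{and}\qquad \beta_j\ge\psi(\beta_i)\quad\text{for all }j\in D\text{ and }i\ne j.
\]
\end{theorem}

The case $k=1$ is the marginal exponent of \cite{Noarov,Zou}, and the diagonal $\beta_1=\dots=\beta_k$ gives the exponent $2/3$ of \cite{CLNR}. Three results establish the rest.

\begin{enumerate}
\item In Section~\ref{sec:lb1} we give one oblivious instance on which every forecaster satisfies
\[
\big(1+\E[\Cal_T]\big)\cdot\E[\MC_T(G)]^2=\Omega(T^2).
\]
Here $G$ consists of the constant group $\gall\equiv1$ and the group $\gup(x,v)=\mathbf 1[v\ge x]$. The inequality also holds, with a loss of $\log^2T$, for the prediction-independent Walsh groups of \cite{CLNR}. So every forecaster with the optimal marginal exponent has multicalibration error $\Omega(T^{0.696})$.
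\item In Section~\ref{sec:ub} we match this inequality up to logarithms for all marginal errors from $T^{2/3}$ down to $T^\gamma$. This is the main technical step. The same construction gives a forecaster that favors one prediction-dependent group.
\item In Section~\ref{sec:lb2} we show that this second forecaster is also optimal. Its exchange rate $1/(2-3\gamma)$ lies between $3.8$ and $5.7$. The hard family is again $\{\gall,\gup\}$.
\end{enumerate}

\subsection{Proof Overviews}

\subsubsection{Lower Bound for Favoring Marginal Calibration}

\paragraph{Hard instance.} Each context is a fresh random point of $[1/4,3/4]$ and equals the label mean. At a random time the labels become constant. This preserves half of the current error in expectation, so the error must be small at a typical time.

\paragraph{Proof steps.} Suppose the marginal error is a small multiple of $b^2$. Then only a small multiple of $b$ prediction values can carry error of order $b$, and a random mean is usually at distance $1/b$ from all of them. The forecaster must either deviate from the mean by $1/b$ or add noise to a value with small error. The second choice raises a smoothed version of the error by $\Omega(1/b)$. Summing over rounds gives $A+\Cal_T\gtrsim T/b$, and the groups detect $A$.

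\subsubsection{Upper Bounds}

By the minimax theorem we may assume that the means are revealed. It then suffices to obtain marginal error $T^\gamma+q^2$ with $A\approx T/q$ and $O(T^{1/3})$ distinct predictions.

\paragraph{The forecaster.} We keep accounts at resolutions $q,2q,4q,\dots$. New error is created only within distance $2/q$ of the mean, but old error may be corrected from any distance. Sign games issue permits that say how much error of each sign each region may hold.

\paragraph{Proof steps.} A correction at distance $d$ removes $d$ units of error in expectation. Correcting bias therefore adds about as much to $A$ as creating it did. Correcting noise is the difficulty, since every round creates a constant amount of it. We use a fine account only when both accounts of its parent cell are full, and we correct coarse accounts first. A distant correction then empties a parent account, and refilling it takes long enough to pay for the correction.

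\subsubsection{Lower Bound for Favoring a Prediction-Dependent Group}

The context sweeps upward through $m$ windows. Once it passes a window, $\gup$ vanishes there, so the error of $\gup$ in that window can never be corrected. The adversary plays a hard calibration instance in each window, and the $m$ errors add up. To avoid this the forecaster must predict below the current window on a constant fraction of the rounds, which costs $\Omega(T/m)$ in marginal error.

\section{Model and Definitions}

We use the protocol of \cite{CLNR}. In round $t$ the adversary reveals a context $x^t\in X$, the forecaster announces a distribution on $[0,1]$, the adversary selects $y^t\in[0,1]$, and $p^t$ is drawn from the announced distribution. The forecaster knows $T\ge2$ and the groups. Adversaries may be adaptive unless we say otherwise.

\begin{definition}[Groups and errors]
A \emph{group} is a map $g:X\times[0,1]\to[0,1]$. It is \emph{binary} if its values lie in $\{0,1\}$, and \emph{prediction-independent} if it ignores its second argument. We write
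\[
\Err_T(g):=\sum_v\Big|\sum_{t\le T:\,p^t=v}g(x^t,v)(y^t-v)\Big|,\qquad \MC_T(G):=\max_{g\in G}\Err_T(g),
\]
and $\Cal_T:=\Err_T(\gall)$.
\end{definition}

\begin{definition}[Achievable exponents]\label{def:ach}
Given $k$ and $D$, a vector $\beta$ is \emph{achievable} if for each $\varepsilon>0$ there is a constant $C$ with the following property. For every $T$, every $X$, and all binary groups $g_1,\dots,g_k$ with $g_i$ prediction-independent for $i\notin D$, some forecaster has $\E[\Err_T(g_i)]\le CT^{\beta_i+\varepsilon}$ for all $i$ against every adversary.
\end{definition}

The next game is sign preservation with reuse \cite{QV,Dagan}, except that deletion is automatic and occupied cells may be requested.

\begin{definition}[The sign game]
The game $(n,s)$ has $n$ ordered cells, initially empty, and at most $s$ moves. In each move a \emph{pointer} requests a cell $j$. All pluses in cells $\ge j$ and all minuses in cells $\le j$ are deleted, and a \emph{labeler} then writes a sign in $j$. For positive integers $P,M$, the pointer \emph{forces} $(P,M)$ if it can ensure that at some time the board holds at least $P$ pluses or at least $M$ minuses. Set
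\[
\gamma:=\sup\Big\{\frac{\log(nK)}{\log(n^2s)}\ :\ n\ge2,\text{ and the pointer forces }(K,K)\text{ in the game }(n,s)\Big\}.
\]
\end{definition}

That this formula gives the minimax exponent of marginal calibration is due to Noarov \cite{Noarov} and Zou \cite{Zou}. For our version of the game the equality also follows from Theorem~\ref{thm:ub}(a) and Corollary~\ref{cor:marg}, so our proofs use only the definition above. The substitution and reflection arguments in the next lemma appear in other forms in both papers.

\begin{lemma}[Facts about the game]\label{lem:game}
We have $1/2\le\gamma\le2/3$. Moreover:
\begin{enumerate}
\item[(a)] If $P,M>0$ are reals with $PM\ge(n^{2\gamma-1}s^\gamma)^2$, the labeler can keep at most $P$ pluses and at most $M$ minuses on the board throughout the game $(n,s)$.
\item[(b)] For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, for every $Y\ge2$, the pointer forces some $(K,K)$ in some game $(n,s)$ with $n^2s\ln^2(4s)\le Y$ and $nK\ge c_\varepsilon Y^{\gamma-\varepsilon}$.
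\end{enumerate}
\end{lemma}

\begin{proof}
Taking $s=K=1$ gives $\gamma\ge1/2$. The bound $K\le\min\{n,s\}\le n^{1/3}s^{2/3}$ gives $\gamma\le2/3$.

Suppose the pointer forces $(P,M)$ in $(n,s)$ and $(P',M')$ in $(n',s')$. Then it forces $(PP',MM')$ in $(nn',ss')$. To see this, split the board into $n$ blocks and play the first strategy on the blocks. To answer a request for a block, play the second strategy inside it, ignoring older signs. Report $+$ when it yields $P'$ pluses and $-$ when it yields $M'$ minuses. While a reported plus survives, all later requests lie in blocks strictly to its right, so its $P'$ pluses survive too. Minuses are symmetric.

(a) Reflecting the board shows that a pointer who forces $(P_0,M_0)$ also forces $(M_0,P_0)$. It therefore forces $(P_0M_0,P_0M_0)$ in $(n^2,s^2)$, which gives $P_0M_0\le(n^{2\gamma-1}s^\gamma)^2$. This is trivial if $n=1$. Hence the pointer cannot force $(\lfloor P\rfloor+1,\lfloor M\rfloor+1)$. The game is finite with perfect information, so the labeler has the required strategy.

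(b) Choose $(n_1,s_1,K_1)$ whose ratio in the definition of $\gamma$ exceeds $\gamma-\varepsilon$. Take $(n_1^\ell,s_1^\ell,K_1^\ell)$ for the largest $\ell\ge0$ meeting the size constraint. Then $Y<(n_1^2s_1)^{\ell+1}\ln^2(4s_1^{\ell+1})$, so $Y^{\gamma-\varepsilon}=O_\varepsilon((n_1K_1)^\ell)$.
\end{proof}

\section{Lower Bound for Favoring Marginal Calibration}\label{sec:lb1}

\begin{theorem}[The cost of marginal calibration]\label{thm:lb1}
There is a universal $c>0$ such that the following holds. For every $T$ there are an oblivious instance and a family $G_{\mathrm{Wal}}$ of $O(\log^3T)$ binary prediction-independent groups on which every forecaster, with $\sC:=\E[\Cal_T]$, satisfies
\[
\E\big[\MC_T(\{\gall,\gup\})\big]\ge\frac{cT}{\sqrt{1+\sC}}
\qquad\text{and}\qquad
\E\big[\MC_T(G_{\mathrm{Wal}})\big]\ge\frac{cT}{\sqrt{1+\sC}\,\log T}.
\]
\end{theorem}

\subsection{The Hard Instance}

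Let $N$ be the least power of two with $N\ge20T$. The contexts are $x_0=0$, $x_{N-1}=1$, and the \emph{interior} points $x_i=\frac14+\frac i{2N}$ for $1\le i\le N-2$. Draw $\tau\in\{1,\dots,T\}$ and $\xi\in\{0,1\}$ uniformly and independently. For $t\le\tau$ the context $x^t$ is a fresh uniform interior point, and for $t>\tau$ it is $\xi$. Given the contexts, the labels $y^t\sim\mathrm{Bernoulli}(x^t)$ are independent. Padding with constant labels is a version of the early stopping device of \cite{QV}.

For the groups we use the following result, which is the subsampled Walsh lemma of \cite{CLNR} with accuracy $1/2$.

\begin{lemma}[\cite{CLNR}]\label{lem:walsh}
Let $N\ge2$ be a power of two. For $0\le r\le N$ let $f_r(i)=1$ if $i<r$ and $f_r(i)=-1$ otherwise. There are $O(\log^3N)$ functions $w_\ell:\{0,\dots,N-1\}\to\{\pm1\}$, $\ell\ge1$, and coefficients $c_0(r),c_\ell(r)$ such that, for all $r$ and $i$,
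\[
\Big|c_0(r)+\sum_{\ell\ge1}c_\ell(r)w_\ell(i)-f_r(i)\Big|\le\frac12,\qquad|c_0(r)|\le1,\qquad\sum_{\ell\ge1}\max_r|c_\ell(r)|\le\log_2N.
\]
\end{lemma}

Let $G_{\mathrm{Wal}}$ consist of $\gall$ and the groups $x_i\mapsto(1\pm w_\ell(i))/2$.

\subsection{Small Marginal Error Forces Large Deviations}

\begin{proposition}\label{prop:A}
On this instance, $A:=\sum_t|p^t-x^t|$ satisfies $\E[A]+\sC\ge T/(880\sqrt{1+\sC})$.
\end{proposition}

\begin{proof}
Consider the \emph{unstopped run}, in which all $T$ contexts are interior. Couple it with the real run so that they agree through round $\tau$, with $(\tau,\xi)$ independent of the unstopped run. In the unstopped run write
\[
R_t(v):=\sum_{u\le t:\,p^u=v}(y^u-v),\qquad C_t:=\sum_v|R_t(v)|,\qquad d^t:=|p^t-x^t|.
\]
After time $\tau$ in the real run, no residual sum decreases if $\xi=1$, and none increases if $\xi=0$. Averaging over $\xi$ gives
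\begin{equation}\label{eq:stop}
\frac1T\sum_{t=1}^T\E[C_t]=\E[C_\tau]\le2\sC.
\end{equation}

Set $b:=10\sqrt{1+\sC}$, so that $10\le b\le N$. Let $\phi(r)=r^2/(2b)$ for $|r|\le b$ and $\phi(r)=|r|-b/2$ otherwise. This function is convex and $1$-Lipschitz, with $0\le\phi(r)\le|r|$. Put $\Phi_t:=\sum_v\phi(R_t(v))$.

Let $\E_t$ denote expectation given the past, $x^t$ and $p^t$, and let $r=R_{t-1}(p^t)$. The Lipschitz property gives
\begin{equation}\label{eq:onestep}
\E_t[\Phi_t-\Phi_{t-1}]+2d^t\ \ge\ d^t+\Big(\E_t[\phi(r+y^t-x^t)]-\phi(r)\Big).
\end{equation}
The term in parentheses is nonnegative by convexity. Call $v$ \emph{heavy} if $|R_{t-1}(v)|>b/2$. If $p^t$ is not heavy, that term equals $x^t(1-x^t)/(2b)\ge1/(11b)$. So the right side of \eqref{eq:onestep} is at least $1/(11b)$, whatever the prediction, unless $x^t$ is within $1/b$ of a heavy value.

There are at most $2C_{t-1}/b$ heavy values. Each is within $1/b$ of at most $4N/b+1\le5N/b$ interior points, which is at most a $6/b$ fraction of them. Since $x^t$ is independent of the past,
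\[
\E[\Phi_t-\Phi_{t-1}+2d^t]\ \ge\ \frac1{11b}\Big(1-\frac{12\,\E[C_{t-1}]}{b^2}\Big).
\]
Multiply by $\Pr(\tau\ge t)$ and sum over $t$. By \eqref{eq:stop},
\[
\E[\Phi_\tau]+2\E[A]\ \ge\ \frac T{11b}\Big(\frac12-\frac{24\sC}{b^2}\Big)\ \ge\ \frac T{44b}.
\]
The claim follows because $\E[\Phi_\tau]\le\E[C_\tau]\le2\sC$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb1}}

We bound $\E[A]$ by group errors, as in \cite{CLNR}. For any bounded function $u$,
\begin{equation}\label{eq:swap}
\E[u(x^t,p^t)(p^t-x^t)]=\E[u(x^t,p^t)(p^t-y^t)].
\end{equation}
Taking $u=2\gup-1$ and summing gives $\E[A]\le2\E[\Err_T(\gup)]+\sC$.

For the Walsh groups, let $r(v)$ be the number of contexts that are at most $v$. Let $u(x_i,v)$ be the approximation to $f_{r(v)}(i)$ from Lemma~\ref{lem:walsh}. Then $u(x,v)(v-x)\ge\frac12|v-x|$. Apply \eqref{eq:swap}, expand $u$, and collect the rounds by prediction value. Each $w_\ell$ is a difference of two groups, so
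\[
\E[A]\le2(1+2\log_2N)\,\E[\MC_T(G_{\mathrm{Wal}})].
\]
Both families contain $\gall$, so $\sC$ is at most the expected multicalibration error of each. Proposition~\ref{prop:A} now gives both inequalities.\qed

\section{Matching Upper Bounds}\label{sec:ub}

\begin{theorem}[Forecasters that favor groups]\label{thm:ub}
Let $G$ be any finite nonempty family of groups, let $q\le T^{1/3}$ be a power of two, and put $\Delta:=T^{2/3}\sqrt{\log(T|G|)}$.
\begin{enumerate}
\item[(a)] For any family $F$ of $k$ binary prediction-independent groups, some forecaster guarantees
\[
\E[\MC_T(F)]=O\big(2^k(T^\gamma+q^2)\log^4T\big),\qquad\E[\MC_T(G)]=O\Big(2^k\Big(\frac{T\log T}q+\Delta\Big)\Big).
\]
\item[(b)] For any binary group $h$, some forecaster guarantees
\[
\E[\Err_T(h)]=O\big(q^{2-3\gamma}T^\gamma\log^4T\big),\qquad\E[\MC_T(G)]=O\Big(\frac Tq+\Delta\Big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof roadmap.} Section~\ref{sec:alg} defines a deterministic procedure that sees the means. Sections~\ref{sec:single}--\ref{sec:truth} analyze it on every sequence with moderate noise, and Section~\ref{sec:assemble} derives the theorem. Offset predictions, priority for corrections, and separate games for residue classes go back to \cite{Dagan}. The choice between accepting a sign and moving to a finer resolution is used in \cite{Zou}. What we add is the bound on the distance to the means, and the rules for permits and fullness that make it possible.

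\subsection{A Procedure for Revealed Means}\label{sec:alg}

Fix powers of two $m\le q$, an integer $L\ge q^3/m$, and a real $\Lambda\ge1$. For a power of two $n$, the dyadic intervals of \emph{resolution} $n$ are $[i/n,(i+1)/n)$ for $0\le i<n$, with the last one closed. Fix a dyadic interval $W$ of resolution $m$. The procedure runs for at most $L$ rounds. In each it sees $\mu^t\in W$, selects an account, and then sees $y^t\in[0,1]$.

\paragraph{Accounts.} A \emph{cell} is a dyadic subinterval of $W$ of resolution at least $q$. Those of resolution $q$ are \emph{base cells}. A cell $I$ of resolution $n$ has two accounts $I^+$ and $I^-$ of that resolution, with values
\[
v(I^+):=\inf I-1/n,\qquad v(I^-):=\sup I+1/n.
\]
Values may lie outside $[0,1]$; we clip them in Section~\ref{sec:assemble}. Using account $a$ adds $y^t-v(a)\in[-2,2]$ to its \emph{balance} $R(a)$, which starts at zero.

An account $a$ of resolution $n$ is \emph{correctable} in round $t$ if
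\[
R(a)>2\ \text{ and }\ \mu^t\le v(a)-1/n,\qquad\text{or}\qquad R(a)<-2\ \text{ and }\ \mu^t\ge v(a)+1/n.
\]
There is one exception: a base account $I^\sigma$ is not correctable when its balance has sign $-\sigma$.

\paragraph{Games.} Put $Z:=m^{1-2\gamma}(3L)^\gamma$. We keep a sign game $\Gamma(n,z,\sigma,r)$ for all powers of two $q\le n\le z\le L$, signs $\sigma$, and residues $r$ modulo $3$. Its board consists of the cells of resolution $n$ whose index is $r$ modulo $3$. For its first $\lfloor3L/(zn)\rfloor$ requests, its labeler keeps at most $Z/z$ signs $\sigma$ and at most $Z/n$ signs $-\sigma$ on the board. Afterwards it answers arbitrarily. Lemma~\ref{lem:game}(a) supplies this labeler, because
\[
\Big(\frac nm\Big)^{4\gamma-2}\Big(\frac{3L}{zn}\Big)^{2\gamma}=\frac{Z^2}{zn}\Big(\frac nz\Big)^{2\gamma-1}\le\frac{Z^2}{zn}.
\]

\paragraph{Permits.} While it remains on the board of $\Gamma(n,z,\sigma,r)$, a sign $\sigma$ is a \emph{$\sigma$-permit} of size $2z$ on its cell, and a sign $-\sigma$ is a \emph{$(-\sigma)$-permit} of size $4n$. Every base cell also holds a permanent permit of each sign, of size $q$. The \emph{allowance} of a cell $I$ for the sign $\sigma$ is
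\[
z_\sigma(I):=\max\big\{z\,|I|/|J|\ :\ \text{some cell }J\supseteq I\text{ holds a $\sigma$-permit of size }z\big\}.
\]
It is always an integer power of two. The account $I^\sigma$ is \emph{full} if $\sigma R(I^\sigma)\ge8\Lambda z_\sigma(I)$.

\paragraph{The rule.} If some account is correctable, use a correctable account of the smallest resolution. Such a round is a \emph{correction}. Otherwise the round is a \emph{fill}. Let $I$ be the base cell containing $\mu^t$, and repeat the first applicable step below, where $n$ is the current resolution of $I$.
\begin{enumerate}
\item If $I^+$ or $I^-$ is not full, use such an account and end the round.
\item If both allowances of $I$ are at least $4n$, replace $I$ by its half containing $\mu^t$.
\item Choose $\sigma$ maximizing $z_\sigma(I)$. Request $I$ in $\Gamma(n,z_\sigma(I),\sigma,r)$, where $r$ is the residue of $I$.
\end{enumerate}

\begin{lemma}[The rule is well defined]\label{lem:wd}
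Every request is to an empty cell. The current cell always has both allowances at least $n$. The loop ends, at a resolution of at most $L$.
\end{lemma}

\begin{proof}
Both allowances are at least $q$ at a base cell, and Step~2 leaves both at least $2n$, the new resolution. In Step~3 put $z=z_\sigma(I)$. A sign $\sigma$ on $I$ in the game being played would give $z_\sigma(I)\ge2z$. A sign $-\sigma$ would make the smaller allowance at least $4n$, so Step~2 would have applied. Thus $I$ is empty in that game. The request therefore deletes no permit on a cell containing $\mu^t$, and it at least doubles one allowance of $I$. Finally, balances have magnitude at most $2L$, so Steps~2 and~3 occur only when both allowances are at most $L/4$.
\end{proof}

Call an account \emph{open} if its cell is a base cell, or is half of a cell $J$ for which $R(J^+)\ge8\Lambda/|J|$ has held at some time. By Lemma~\ref{lem:wd}, the rule selects an open account whatever the mean is. Write $a^t$ for the selected account and $d^t:=|\mu^t-v(a^t)|$.

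\begin{proposition}[Guarantees for revealed means]\label{prop:core}
Suppose that every set $S$ of consecutive uses of one account satisfies
\begin{equation}\label{eq:noise}
\Big|\sum_{t\in S}(y^t-\mu^t)\Big|\le\sqrt{2\Lambda|S|}.
\end{equation}
Then at the end of the run there are $O((L/m^2)^{1/3})$ open accounts, and
\[
\sum_a|R(a)|=O\Big(\Lambda\log^3(2L)\Big(m^{1-2\gamma}L^\gamma+\frac{q^2}m\Big)\Big),\qquad\sum_td^t=O\Big(\frac{\Lambda L}q\Big).
\]
\end{proposition}

We assume \eqref{eq:noise} throughout the next three subsections. Each argument is given for one sign, and reflection gives the other.

\subsection{The Behavior of One Account}\label{sec:single}

Call a use of $I^\sigma$ \emph{forward} if $\sigma(\mu^t-v(I^\sigma))>0$, and \emph{backward} otherwise. Fills are forward and have $1/n\le d^t\le2/n$. A correction is backward if the balance has sign $\sigma$, and forward if it has sign $-\sigma$. A correction has $d^t\ge1/n$ and never changes the sign of the balance.

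For a set $S$ of consecutive uses, let $D_f$ and $D_b$ be the sums of $d^t$ over its forward and backward uses. We have $\sqrt{2\Lambda|S|}\le|S|/(2n)+\Lambda n\le\frac12(D_f+D_b)+\Lambda n$. So the change $\Delta R$ in the balance over $S$ satisfies
\begin{equation}\label{eq:drift}
\tfrac12D_f-\tfrac32D_b-\Lambda n\ \le\ \sigma\,\Delta R\ \le\ \tfrac32D_f-\tfrac12D_b+\Lambda n.
\end{equation}

For $z\ge n$, a \emph{$z$-rise} of $I^\sigma$ is a time interval during which $\sigma R(I^\sigma)$ moves from at most $2$ to at least $8\Lambda z$. A \emph{$z$-fall} is the reverse.

\begin{lemma}\label{lem:single}
Let $I$ have resolution $n$.
\begin{enumerate}
\item[(a)] At all times $\sigma R(I^\sigma)\ge-\Lambda n$.
\item[(b)] Every $z$-rise contains at least $zn$ fills of $I^\sigma$. If $I^\sigma$ has $f$ fills in total, it has at most $f/(zn)$ disjoint $z$-falls.
\end{enumerate}
\end{lemma}

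\begin{proof}
Take $\sigma=+$. (a) Suppose the balance is negative, and consider the uses since it was last nonnegative. None is backward, since a backward use leaves a positive balance. The left inequality in \eqref{eq:drift} gives the claim.

(b) Consider the last time in the rise at which the balance is at most $2$. The next use leaves it at most $4$. All later uses in the rise start from a positive balance, so the forward ones are fills. If there are $f'$ of these, \eqref{eq:drift} gives $8\Lambda z\le4+3f'/n+\Lambda n$, and hence $f'\ge zn$. The balance starts at zero, so each of a sequence of disjoint falls is preceded by its own rise.
\end{proof}

If a cell of resolution $n>q$ has open accounts, its parent has received at least $n^2/4$ fills. The number of such cells is therefore at most $\min\{n/m,8L/n^2\}$. There are $q/m$ base cells, and $q^3\le Lm$. Summing geometric series gives
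\begin{equation}\label{eq:open}
\#\{\text{open accounts}\}=O\big((L/m^2)^{1/3}\big),\qquad\sum_{a\text{ open}}n(a)=O(L/q),
\end{equation}
where $n(a)$ is the resolution of $a$. This proves the first claim of Proposition~\ref{prop:core}.

\subsection{Permits Control the Calibration Error}

We use one geometric fact. Let $J'$ be strictly to the left of $J$ on the same board, so that they are at distance at least $2|J|$. If $\mu^t\in J'$, then
\begin{equation}\label{eq:far}
\mu^t\le v(a)-1/n(a)\qquad\text{for both accounts $a$ of every cell }I\subseteq J.
\end{equation}

\begin{lemma}[No game exceeds its budget]\label{lem:budget}
The game $\Gamma(n,z,\sigma,r)$ receives at most $3L/(zn)$ requests.
\end{lemma}

\begin{proof}
Take $\sigma=+$, and let the requested cells be $I_1,\dots,I_s$. Consecutive cells differ by Lemma~\ref{lem:wd}, so the requests occur in distinct rounds. At the $i$th request, $R(I_i^+)\ge8\Lambda z$. No account is correctable at that time, so by \eqref{eq:far} every cell $J$ to the right of $I_i$ on this board has $R(J^+)\le2$.

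Consider the time interval between requests $i$ and $i+1$. If $I_{i+1}$ is to the right of $I_i$, it is a $z$-rise of $I_{i+1}^+$. Otherwise it is a $z$-fall of $I_i^+$. These intervals are disjoint, so by Lemma~\ref{lem:single}(b) each case occurs at most $L/(zn)$ times. The first request is preceded by a $z$-rise, so $s\ge1$ implies $L\ge zn$. Hence $s\le3L/(zn)$.
\end{proof}

\begin{lemma}[Balances are covered by allowances]\label{lem:cover}
At the end of the run, each account $a$ of each cell $I$ satisfies $\varsigma R(a)\le9\Lambda z_\varsigma(I)+2$ for both signs $\varsigma$.
\end{lemma}

\begin{proof}
Take $a=I^+$, of resolution $n$. If $a$ was never filled, its balance is zero. Otherwise let $\bar z_+,\bar z_-\ge n$ be the allowances of $I$ when $a$ was last selected for a fill. That fill leaves $R(a)\le8\Lambda\bar z_++2$. If the balance is then positive, all later uses are backward and raise it by at most $\Lambda n$ in total, by \eqref{eq:drift}. If it is not positive, it never becomes positive. Together with Lemma~\ref{lem:single}(a), this gives $\varsigma R(a)\le9\Lambda\bar z_\varsigma+2$ at the end.

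Fix a permit that attained $\bar z_\varsigma$ at that fill, on a cell $J\supseteq I$. If it is still present, then $z_\varsigma(I)\ge\bar z_\varsigma$ and we are done. If $I$ is a base cell and $\varsigma=-$, we are done by Lemma~\ref{lem:single}(a) and the permanent permit. In the remaining case the permit was deleted by a request in a later round, when no account was correctable. By \eqref{eq:far} or its reflection, $\varsigma R(a)\le2$ at that time. The account has no further fills, and corrections preserve this inequality.
\end{proof}

By Lemma~\ref{lem:budget}, the permits in one game have total size at most $(Z/z)\cdot2z+(Z/n)\cdot4n=6Z$. There are $O(\log^2(2L))$ games, so all permits together have size
\[
\Pi=O\big(Z\log^2(2L)+q^2/m\big).
\]
At each resolution, the definition of allowances gives $\sum_I(z_+(I)+z_-(I))\le\Pi$. Sum Lemma~\ref{lem:cover} over the open accounts at the $O(\log(2L))$ resolutions. The additive constants contribute $O((L/m^2)^{1/3})=O(Z)$, since $L\ge m^2$. This proves the second claim of Proposition~\ref{prop:core}.

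\subsection{The Distance to the Means}\label{sec:truth}

\begin{lemma}[Forward uses are cheap]\label{lem:forward}
The sum of $d^t$ over all forward uses is at most $36\Lambda L/q$.
\end{lemma}

\begin{proof}
Call a forward use \emph{long} if $d^t>4/q$. The others contribute at most $4L/q$. A long use is not a fill, and base accounts have no forward corrections. So it is a correction of an account of resolution $n\ge2q$. Say this account is $I^+$, and let $J$ be the parent of $I$.

A \emph{burst} is a maximal run of consecutive uses of $I^+$ that are forward corrections. It starts at a balance of at least $-\Lambda n$ and ends at a negative balance. By \eqref{eq:drift}, the sum of $d^t$ over a burst is at most $4\Lambda n$.

Consider a burst containing a long use. The use of $I^+$ just before the burst left a negative balance and was not a forward correction, so it was a fill. In that round the rule passed through $J$, so $J^-$ was full and $-R(J^-)\ge8\Lambda(n/2)$. At the long use, since $v(J^-)\le v(I^+)+5/n$,
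\[
\mu^t>v(I^+)+8/n\ge v(J^-)+2/n.
\]
The account $J^-$ has smaller resolution than $I^+$ and would have had priority. It is therefore not correctable, which means $-R(J^-)\le2$. So $J^-$ has an $(n/2)$-fall between the fill and the long use. Different bursts of $I^+$ give disjoint falls.

By Lemma~\ref{lem:single}(b), the number of such bursts of $I^+$ is at most $4/n^2$ times the number of fills of $J^-$. Each parent account is charged by two accounts, so at resolution $n$ there are at most $8L/n^2$ such bursts. Their total contribution, summed over powers of two, is at most
\[
\sum_{n\ge2q}4\Lambda n\cdot\frac{8L}{n^2}\le\frac{32\Lambda L}q.\qedhere
\]
\end{proof}

For backward uses, apply the right inequality of \eqref{eq:drift} to all uses of one account $a$. With Lemma~\ref{lem:single}(a) it gives $D_b\le3D_f+4\Lambda n(a)$. Summing over open accounts and using Lemma~\ref{lem:forward} and \eqref{eq:open}, we get $\sum_td^t=O(\Lambda L/q)$. This completes the proof of Proposition~\ref{prop:core}.

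\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:assemble}

We first assume that the forecaster is told $\mu^t$, the conditional mean of $y^t$ given the past and $x^t$.

\begin{lemma}[Concentration]\label{lem:conc}
Suppose each round receives a tag and a weight $w^t\in[0,1]$ before $y^t$ is drawn. With probability at least $1-2T^2e^{-4\Lambda}$, every set $S$ of consecutive occurrences of one tag satisfies $|\sum_{t\in S}w^t(y^t-\mu^t)|\le\sqrt{2\Lambda|S|}$.
\end{lemma}

\begin{proof}
Fix $t_0,\ell\le T$. Let $\tilde w^t=w^t$ on the first $\ell$ rounds $t\ge t_0$ that carry the tag of round $t_0$, and $\tilde w^t=0$ otherwise. These weights are predictable and their squares sum to at most $\ell$. By Hoeffding's lemma, $\E\exp(\lambda\sum_t\tilde w^t(y^t-\mu^t))\le e^{\lambda^2\ell/8}$ for all real $\lambda$. So the sum exceeds $\sqrt{2\Lambda\ell}$ in magnitude with probability at most $2e^{-4\Lambda}$. Take a union bound over $t_0$ and $\ell$.
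\end{proof}

We run copies of the procedure with $\Lambda=\ln(3T)$. Tagging rounds by copy and account shows that \eqref{eq:noise} holds for all copies except with probability at most $1/T$. The exceptional event adds at most $1$ to each expected error.

The prediction is the value of the selected account, clipped to $[0,1]$. Clipping does not increase the distance to $\mu^t$. It also does not increase the magnitude of any account's residual sum, since for a value outside $[0,1]$ all residuals have the same sign and shrink toward zero.

For each $g\in G$, apply Lemma~\ref{lem:conc} with tags $p^t$, weights $g(x^t,p^t)$, and $\ln(3T|G|)$ in place of $\Lambda$. Let $V$ be the number of distinct predictions. By Cauchy--Schwarz, except with probability at most $1/T$,
\begin{equation}\label{eq:G}
\MC_T(G)\le\sum_t|p^t-\mu^t|+\sqrt{2VT\ln(3T|G|)}.
\end{equation}

\paragraph{Part (a).} As in the reduction of \cite[Appendix A]{CLNR}, run one copy for each of the at most $2^k$ membership patterns of $F$. Use $m=1$, $L=T$ and base resolution $q$. Every group in $F$ is a union of patterns, so its error is at most the sum of $|R(a)|$ over all accounts of all copies. Proposition~\ref{prop:core} gives the first bound. It also gives $V=O(2^kT^{1/3})$ and $\sum_t|p^t-\mu^t|=O(2^k\Lambda T/q)$, so \eqref{eq:G} gives the second.

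\paragraph{Part (b).} Run one copy on each dyadic interval of resolution $q$, with $m=q$ and $L=\lceil T/q\rceil$. In round $t$ the copy whose interval contains $\mu^t$ supplies $p^t$. If $h(x^t,p^t)=1$, it processes the round. Otherwise we restore its state from before the round, including its games, and give the round a dummy tag when checking \eqref{eq:noise}. A copy that has processed $L$ rounds is replaced by a fresh one, so there are at most $2q$ copies.

Only processed rounds count toward $h$. Since $q^3\le T$, Proposition~\ref{prop:core} gives
\[
\Err_T(h)=O\Big(q\log^4T\,\big(q^{1-2\gamma}(T/q)^\gamma+q\big)\Big)=O\big(q^{2-3\gamma}T^\gamma\log^4T\big).
\]
In every round, processed or not, $|p^t-\mu^t|\le2/q$ and the selected account is open. Hence $V=O(q(T/q^3)^{1/3})=O(T^{1/3})$, and \eqref{eq:G} gives the second bound.

\paragraph{Removing the revealed means.} We use Hart's minimax argument \cite{Hart}. All predictions lie in a fixed finite grid, by Lemma~\ref{lem:wd}. Round the outcomes, and the values of the groups on this grid, to multiples of $1/T$. Identify each context with its table of rounded group values. This leaves binary groups unchanged, changes every error by at most $2$, and makes the game finite.

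Let $e_1,e_2$ be the two errors in part (a) or (b), and let $b_1,b_2$ be the bounds just proved for their expectations. Give the forecaster the loss $e_1/b_1+e_2/b_2$. Against a known mixed strategy of the adversary it can compute $\mu^t$, so it has a response with expected loss at most $2$. By the minimax theorem, one mixed strategy achieves this against every adversary. By Kuhn's theorem it can be implemented by announcing a distribution determined by the public history, which tells the adversary nothing new. This forecaster has $\E[e_i]\le2b_i+2$ for both $i$ in the original game.\qed

\section{Lower Bound for Favoring a Prediction-Dependent Group}\label{sec:lb2}

\begin{theorem}[The cost of favoring $\gup$]\label{thm:lb2}
For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds. For all $T$ and all integers $1\le m\le T^{1/3}/100$, there is an adversary with contexts in $[0,1]$ against which every forecaster satisfies
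\[
\E[\Err_T(\gup)]\ge c\,m^2\Big(\frac T{m^3}\Big)^{\gamma-\varepsilon}\qquad\text{or}\qquad\E[\Cal_T]\ge\frac T{256m}.
\]
\end{theorem}

\subsection{Forcing Error Inside One Window}

The next lemma adapts the reduction from sign preservation to calibration in \cite{QV,Dagan}. We need a version in which the means lie in a short interval and the forecaster may predict elsewhere.

\begin{lemma}\label{lem:window}
Suppose the pointer forces $(K,K)$ in the game $(n,s)$. Let $U\subseteq[1/4,3/4]$ be an interval of length $w$, and let $W\subseteq[0,1]$ be an interval. Put $\theta:=(n/w)\ln(4s)$ and let $L\ge10^4s\theta^2$ be an integer. There is an adversary that draws Bernoulli labels with means in $U$ and halts within $L$ rounds, such that against any forecaster, with probability at least $1/2$, one of the following holds when it halts:
\begin{enumerate}
\item[(i)] $\sum_{v\in W}|R(v)|\ge K\theta$, where $R(v)=\sum_{t:p^t=v}(y^t-v)$ is summed over these rounds;
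\item[(ii)] at least $L/2$ predictions were outside $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums over $v$ in this proof are restricted to $W$. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. Choose $u_1<\dots<u_n$ in $U$ with spacing $w/n$, and put $\eta:=1/(100\theta)\le w/(2n)$. Note that $\theta\ge2$. Define
\[
P_j:=\sum_{v<u_j+\eta}R(v)^+,\qquad M_j:=\sum_{v>u_j-\eta}R(v)^-.
\]

The adversary simulates the pointer. Suppose it requests $j$, and $k_+$ pluses and $k_-$ minuses remain after the deletions. The adversary plays a possibly empty \emph{epoch} of rounds with mean $u_j$, until $P_j\ge(k_++1)\theta$ or $M_j\ge(k_-+1)\theta$. It answers $+$ in the first case and $-$ otherwise. It halts as soon as the board holds $K$ equal signs, and then (i) holds. It also halts after $L$ rounds. Finally, it halts in \emph{failure} if, before a round, the rightmost plus is in a cell $i$ with $P_i<(k_+-1)\theta$, or the leftmost minus is in a cell $i$ with $M_i<(k_--1)\theta$.

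\emph{Failure is unlikely.} While a plus in cell $i$ survives, the set of pluses to its left does not change. It can therefore cause failure only if $P_i$ drops by more than $\theta$ after the plus is written. Let $S$ be the set of values $v<u_i+\eta$ with $R(v)>0$ at the time of writing. Then $\sum_{v\in S}R(v)$ must also drop by more than $\theta$. While the plus survives, every mean exceeds every $v\in S$ by at least $w/(2n)$. By Hoeffding's lemma, $\exp(-(4w/n)\sum_{v\in S}R(v))$ is a supermartingale during this period. The maximal inequality bounds the probability of the drop by $e^{-4w\theta/n}\le1/(4s)$. Minuses are symmetric, and at most $s$ signs are written. So failure has probability at most $1/4$.

\emph{Few predictions lie in $W$.} During an epoch for $j$, put $\kappa=k_++k_-$ and
\begin{align*}
C_{\mathrm{out}}&:=\sum_{v\le u_j-\eta}R(v)^++\sum_{v\ge u_j+\eta}R(v)^-,&
C_{\mathrm{in}}&:=\sum_{|v-u_j|<\eta}|R(v)|,\\
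\Psi&:=\sum_{v\le u_j-\eta}R(v)-\sum_{v\ge u_j+\eta}R(v),&
Q&:=\sum_{|v-u_j|<\eta}R(v)^2.
\end{align*}
Before each round of the epoch, $C_{\mathrm{out}}+C_{\mathrm{in}}=P_j+M_j<(\kappa+2)\theta$. Also $C_{\mathrm{out}}\ge(\kappa-2)\theta$, because failure has not occurred. Hence $C_{\mathrm{in}}<4\theta$. The last round changes a single $R(v)$ by at most $1$. So over the epoch $2C_{\mathrm{out}}+C_{\mathrm{in}}$ grows by at most $8\theta+2\le9\theta$, and $Q$ grows by at most $25\theta^2$.

We have the identity $\Psi=2C_{\mathrm{out}}+C_{\mathrm{in}}-\sum_v|R(v)|$. The last sum does not depend on $j$, and its changes telescope to a nonnegative total. Hence the changes in $\Psi$ within epochs sum to at most $9s\theta$.

A prediction $v\in W$ with $|v-u_j|\ge\eta$ raises $\Psi$ by at least $\eta$ in conditional expectation. One with $|v-u_j|<\eta$ raises $Q$ by at least $3/16-8\theta\eta\ge1/10$ in conditional expectation. The expected number of predictions in $W$ is thus at most $9s\theta/\eta+250s\theta^2=1150s\theta^2$. By Markov's inequality this number exceeds $L/2$ with probability at most $1/4$.

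With probability at least $1/2$, then, there is no failure and at most $L/2$ predictions lie in $W$. In that case either the pointer won, giving (i), or $L$ rounds were played, giving (ii).
\end{proof}

With a single window we recover the known marginal lower bound \cite{Dagan}.

\begin{corollary}\label{cor:marg}
For each $\varepsilon\in(0,1/2)$, some adversary forces $\E[\Cal_T]=\Omega_\varepsilon(T^{\gamma-\varepsilon})$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:window} with $U=[1/4,3/4]$, $W=[0,1]$, $L=T$, and the game from Lemma~\ref{lem:game}(b) for $Y=T/(4\cdot10^4)$. After halting, play $y=1$ if the positive residual sums carry at least half the error, and $y=0$ otherwise. This gives $\E[\Cal_T]\ge K\theta/4\ge nK/4$.
\end{proof}

\subsection{The Hard Instance}

Split $[1/4,3/4)$ into $m$ equal windows $W_i=[l_i,l_{i+1})$. Let $U_i$ be the middle half of $W_i$. It has length $w=1/(4m)$ and is at distance $1/(8m)$ from the complement of $W_i$.

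Put $L=\lfloor T/m\rfloor$. Take $(n,s,K)$ from Lemma~\ref{lem:game}(b) with $Y=L/(16\cdot10^4m^2)$, which is at least $2$ because $m\le T^{1/3}/100$. With $\theta=4mn\ln(4s)$ we have $L\ge10^4s\theta^2$. Set $\rho:=K\theta$. Since $\theta\ge4mn\ge4mK$,
\begin{equation}\label{eq:rho}
L\ge32m\rho\qquad\text{and}\qquad m\rho\ge4m^2nK=\Omega_\varepsilon\big(m^2(T/m^3)^{\gamma-\varepsilon}\big).
\end{equation}

The adversary runs phases $i=1,\dots,m$ in order. By the \emph{error in $W_i$} we mean the part of $\Err(\gup)$ contributed by prediction values in $W_i$. If this is at least $\rho/2$ when phase $i$ begins, the phase is skipped. Otherwise the adversary shows the context $l_i$ and runs Lemma~\ref{lem:window} with $U_i$ and $W_i$. After the last phase it plays $x^t=y^t=1$ until round $T$.

\subsection{Proof of Theorem~\ref{thm:lb2}}

Write $\sH=\E[\Err_T(\gup)]$ and $\sC=\E[\Cal_T]$. Call a round of phase $i$ \emph{low} if $p^t<l_i$ and \emph{high} if $p^t\ge l_{i+1}$. Let $N_{\mathrm{low}}$ and $N_{\mathrm{high}}$ count these rounds over all phases.

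After phase $i$, every context is at least $l_{i+1}$, so the error in $W_i$ never changes again. It is at least $\rho/2$ if the phase was skipped. The same holds if the phase ended with outcome (i), by the triangle inequality, since $\gup=1$ on $W_i$ during the phase. Outcome (ii) produces at least $L/2$ low or high rounds. Applying Lemma~\ref{lem:window} conditionally on the history before each phase gives
\begin{equation}\label{eq:count}
\frac m2\le\frac{2\sH}\rho+\frac2L\,\E[N_{\mathrm{low}}+N_{\mathrm{high}}].
\end{equation}

\paragraph{Low rounds.} The group $1-\gup$ is active on the low rounds, where $y^t-p^t$ has conditional mean at least $1/(8m)$. Its only other active rounds come after the last phase, where $y^t-p^t\ge0$. Hence
\[
\frac{\E[N_{\mathrm{low}}]}{8m}\le\E[\Err_T(1-\gup)]\le\sC+\sH.
\]

\paragraph{High rounds.} The high rounds with predictions in $W_i$ are exactly the rounds that contribute to the error in $W_i$ before phase $i$. So the sum of $p^t-y^t$ over them is at most the error in $W_i$ when that phase begins. This is either less than $\rho/2$ or equal to the final error in $W_i$. For prediction values $v\ge3/4$, all nonzero contributions to $\Err_T(\gup)$ come from high rounds. Altogether, the sum of $p^t-y^t$ over all high rounds is at most $\Err_T(\gup)+m\rho/2$. Each term has conditional mean at least $1/(8m)$, so
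\[
\frac{\E[N_{\mathrm{high}}]}{8m}\le\sH+\frac{m\rho}2.
\]

Substitute both bounds into \eqref{eq:count}. Using $16m/L\le1/(2\rho)$ from \eqref{eq:rho}, we get
\[
\frac m2\le\frac{3\sH}\rho+\frac m4+\frac{16m\,\sC}L.
\]
Therefore $\sH\ge m\rho/24$ or $\sC\ge L/128\ge T/(256m)$. The theorem follows from \eqref{eq:rho}.\qed

\section{Proof of the Rate Region}

We now prove Theorem~\ref{thm:region}. The two lines defining $\psi$ meet at $(2/3,2/3)$, and $0\le2-3\gamma\le1/2$ by Lemma~\ref{lem:game}. So $\psi$ follows the first line on $[0,2/3]$ and the second on $[2/3,1]$.

\paragraph{Necessity.} Taking every group to be $\gall$, Corollary~\ref{cor:marg} gives $\beta_i\ge\gamma$ for all $i$. Now fix $j\in D$ and $i\ne j$. Take $g_j=\gup$, and let all other groups be $\gall$.
\begin{itemize}
\item If $\beta_i<2/3$, Theorem~\ref{thm:lb1} gives $\max\{\beta_i,\beta_j\}\ge1-\beta_i/2>\beta_i$. Hence $\beta_j\ge\psi(\beta_i)$.
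\item If $2/3\le\beta_i<1$, apply Theorem~\ref{thm:lb2} with $m=\lfloor T^\nu\rfloor$, where $0\le\nu<1-\beta_i$. Its second alternative fails for large $T$, so $\beta_j\ge\gamma+(2-3\gamma)\nu$. Let $\nu$ increase to $1-\beta_i$.
\item If $\beta_i=1$, then $\psi(\beta_i)=\gamma\le\beta_j$.
\end{itemize}

\paragraph{Sufficiency.} Let $G$ contain all $k$ groups. Suppose first that $\beta_j\ge2/3$ for all $j\in D$. Let $\alpha\in[\gamma,2/3]$ be the minimum of $2/3$ and the $\beta_i$ with $i\notin D$. Apply Theorem~\ref{thm:ub}(a) with $F=\{g_i:i\notin D\}$ and with $q$ the largest power of two at most $T^{\alpha/2}$. The groups in $F$ have error $\widetilde O(T^\alpha)$. Those indexed by $D$ have error $\widetilde O(T^{1-\alpha/2})$, and $1-\alpha/2=\psi(\alpha)\le\beta_j$ for each $j\in D$.

Otherwise some $j\in D$ has $\gamma\le\beta_j<2/3$. Write $\beta_j=\gamma+(2-3\gamma)\nu$ with $0\le\nu<1/3$. The constraints $\beta_j\ge\psi(\beta_i)$ give $\beta_i\ge1-\nu$ for all $i\ne j$. Apply Theorem~\ref{thm:ub}(b) with $h=g_j$ and with $q$ the largest power of two at most $T^\nu$. Then $g_j$ has error $\widetilde O(T^{\beta_j})$ and every other group has error $\widetilde O(T^{1-\nu})$.\qed

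\section{Discussion}

The uniform rate $T^{2/3}$ is Pareto optimal once there are two groups and one may depend on the prediction: a polynomial improvement for any group is a polynomial loss for another. It is also a corner of the frontier. The two adjacent faces have slopes $-1/2$ and $-(2-3\gamma)$, which differ exactly because $\gamma>1/2$.

Three limitations remain. First, our forecasters come from the minimax theorem and are not computationally efficient. It is natural to ask whether the efficient forecaster of \cite{Noarov} can be modified to follow the same frontier. Second, Theorem~\ref{thm:lb2} uses an adaptive adversary and loses a factor $T^\varepsilon$, while Theorem~\ref{thm:lb1} is oblivious and tight up to logarithms. Third, the favored groups are binary and their number is fixed. We do not determine the frontier when that number grows with $T$.

\end{document}
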